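# The Label Cost of Efficient Semi-Supervised Cross-Domain Imitation under LPN and LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised cross-domain imitation learning uses a few target demonstrations to choose among the possible alignments of two domains. We determine how far a polynomial-time learner can take this idea. The domains are isomorphic tabular MDPs with $N$ state-action pairs. The learner knows both MDPs, the source expert, and a compact description of all isomorphisms. Suppose there are at most $2^k$ isomorphisms, where $k$ is a sufficiently large power of $\log N$, and each state-action pair has at most $q$ possible images. For a small fixed error $\epsilon$, $O(k/\epsilon^2)$ demonstrations suffice if computation is free. In polynomial time, the worst case over possibly stochastic experts is as follows.

- For $q\le3$, $O(k/\epsilon^2)$ demonstrations still suffice.
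- For every fixed $q\ge4$, the number needed is $N^{1-\Theta(\epsilon/\log\log N)}$. A new algorithm gives the upper bound. The lower bound assumes subexponential hardness of low-noise learning parity with noise (LPN).
- For $q=k^4$, the source saves at most a polylogarithmic factor, assuming subexponential hardness of learning with errors (LWE).

## 1 Introduction

Imitation learning replaces reward design with expert demonstrations, and cross-domain imitation learning (CDIL) tries to collect those demonstrations in a cheaper source domain. This requires an alignment of the two domains. Their dynamics need not determine one, because two MDPs can be isomorphic in many ways.

Chu et al. (2026) cite this ambiguity as a motivation for *Semi-Supervised CDIL*, in which the learner also receives a few labeled target demonstrations. Their algorithm, AdaptDICE, learns a mapping between the domains and mixes a transferred density ratio with a target-domain one. They show that an ideal mixing weight does as well as the better of the two ratios. Their analysis does not bound the error of the transferred ratio, so it leaves open how many labels a good mapping requires.

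Counting suggests that few are needed, since $O(k/\epsilon^2)$ samples select among $2^k$ distributions. One might hope to prove such a guarantee for AdaptDICE or for a successor. We study this question when the domains are exactly isomorphic, their dynamics are known, and the isomorphisms are given by generators. Let $N$ be the number of state-action pairs and $q$ the largest number of images that one pair can have. Our results have three components.

- **A threshold at four.** For $q\le3$, a polynomial-time learner attains $O(k/\epsilon^2)$. For $q=4$ and small fixed $\epsilon$, subexponential LPN hardness forces $N^{1-o(1)}$ demonstrations, even when $k$ is a large power of $\log N$.
- **A matching algorithm.** For fixed $q$ and $\epsilon$, a polynomial-time learner needs only $k^{O(1/\epsilon)}N^{1-\Omega(\epsilon/\log k)}$ demonstrations. For $k$ as above and $q\ge4$, the saving in the exponent matches the LPN lower bound up to a constant factor.
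- **Almost no saving in general.** Under subexponential LWE hardness, polylogarithmic $k$ and $q$ already force $N/\mathrm{polylog}\,N$ demonstrations. A learner with no source needs only $O(N/\epsilon^2)$.

The lower bounds are worst-case statements. They apply to any polynomial-time learner, whether it outputs a mapping, a policy, or a density ratio. They use stochastic experts, or deterministic experts when the horizon is long and demonstrations are single transitions.

## 2 Preliminaries

### 2.1 Cross-Domain Imitation Learning

Let $\mathcal M=(\mathcal S,\mathcal A,P,\mu,\gamma)$ be a finite discounted MDP. Write $\mathcal Z=\mathcal S\times\mathcal A$, and let $d^\pi\in\Delta(\mathcal Z)$ be the normalized occupancy measure of a policy $\pi$. An *isomorphism* from the target to the source consists of a bijection $G$ of states and bijections $H(s,\cdot)$ of actions such that

$$\mu_{\rm src}(G(s))=\mu_{\rm tar}(s),\qquad P_{\rm src}\big(G(s')\mid G(s),H(s,a)\big)=P_{\rm tar}(s'\mid s,a).$$

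Let $d^{\rm E}$ be the target expert's occupancy measure and $d^{\rm U}$ that of the offline data. Following DemoDICE (Kim et al., 2022), AdaptDICE estimates $w^*_{\rm tar}=d^*/d^{\rm U}$, where $d^*$ minimizes

$$D_{\rm KL}(d^\pi\Vert d^{\rm E})+\alpha D_{\rm KL}(d^\pi\Vert d^{\rm U}).\tag{1}$$

Its estimate is $w_{\rm cross}(s,a)=\beta\,w_{\rm src}(G(s),H(s,a))+(1-\beta)\,w_{\rm tar}(s,a)$. The error of an estimate $\hat w$ is

$$\mathbb E_{d^{\rm U}}|\hat w-w^*_{\rm tar}|=\|\hat w\,d^{\rm U}-d^*\|_1 .$$

We take $\alpha=0$, so that $d^*=d^{\rm E}$, except in Section 4.3.

### 2.2 Noisy Linear Equations

Let $p$ be a prime and $\mathbb T=\mathbb R/\mathbb Z$, and let $\|t\|_{\mathbb T}$ be the distance from $t$ to the nearest integer. A distinguisher receives a uniform matrix $\mathbf A\in\mathbb Z_p^{L\times m}$ and a vector $t\in\mathbb T^L$. In the *planted* case,

$$t_i=(\mathbf Ax)_i/p+e_i$$

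for a uniform secret $x\in\mathbb Z_p^m$ and independent noise terms $e_i$. In the *null* case, $t$ is uniform and independent of $\mathbf A$. We use two versions, each with a constant $\delta\in(0,1/2)$.

- **LPN.** Here $p=2$. The noise is $1/2$ with probability $\eta=m^{-\delta}$ and is $0$ otherwise. The null vector is uniform on $\{0,1/2\}^L$.
- **LWE.** Here $p$ is the least prime with $p\ge m^2$, and $e_i\sim\mathcal N(0,m^{-2})$. The null vector is uniform on $\mathbb T^L$.

The *LPN assumption* states that, for some such $\delta$, all large $m$ and all $L$, no circuit of size $2^{m^\delta}$ distinguishes the two cases with advantage $1/10$. The *LWE assumption* is the same statement for LWE. These are subexponential forms of standard assumptions (Alekhnovich, 2003; Yu & Steinberger, 2016; Regev, 2009).

## 3 Methodology

We first formulate the problem, then present the algorithm and its guarantee. All proofs are deferred to the appendices.

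### 3.1 Semi-Supervised CDIL with an Isomorphic Source

The target expert is the source expert transported by an unknown isomorphism. The learner is given one arbitrary isomorphism, which identifies both domains with a single MDP $\mathcal M$. What remains unknown is an element $g^*$ of the automorphism group $\Gamma$ of $\mathcal M$.

The group permutes $\mathcal Z$, and it acts on vectors by $(gf)(gz)=f(z)$. Write $d=d^{\pi_{\rm src}}$. The transported policy $g\pi_{\rm src}$ has occupancy measure $gd$, so $d^{\rm E}=g^*d$. The learner has the following information.

- **Source domain.** It knows $\mathcal M$, the expert $\pi_{\rm src}$, and generators of $\Gamma$. All probabilities are rational.
- **Target domain.** It receives $n$ independent demonstrations $(s,a,s')$ with $(s,a)\sim d^{\rm E}$.

Knowing $\mathcal M$, the learner can simulate unlabeled data from any policy it chooses. Expert samples hidden in an unlabeled dataset are counted in $n$.

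Let $\mathcal C(N,k,q)$ be the class of instances in which $|\mathcal Z|\le N$, $|\Gamma|\le2^k$, and every orbit of $\Gamma$ on $\mathcal Z$ has at most $q$ elements. A learner outputs a vector $\hat d$. It is *$\epsilon$-accurate* on the class if $\mathbb E\|\hat d-d^{\rm E}\|_1\le\epsilon$ on every instance. It is *efficient* if it runs in randomized time polynomial in $N$, $k$ and its input length, with $\epsilon$ fixed.

Our algorithms return a policy, and $\hat d$ is its occupancy measure. Our lower bounds allow any vector $\hat d$.

### 3.2 Proposed Algorithm

Exact constraints of the form $gT=T'$ can be solved efficiently over $\Gamma$, and $O(k)$ random ones approximately determine $g^*d$. The difficulty is that all of them must be correct. The algorithm therefore waits for rare runs of evidence that are reliable enough to be treated as exact.

**Salient Level Sets.** An orbit $O$ has known mass $\omega_O=d(O)=d^{\rm E}(O)$. Let $\theta_0<\dots<\theta_h$ be the distinct values of $d$ on $O$. For $1\le l\le h$, the *level set* $T=\{z\in O:d(z)\ge\theta_l\}$ has *gap* $\Delta_T=\theta_l-\theta_{l-1}$. Thus

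$$d|_O=\theta_0\mathbf 1_O+\sum_T\Delta_T\mathbf 1_T.\tag{2}$$

We call $T$ *salient* if $\Delta_T\ge\kappa\omega_O$. The parameters are

$$\kappa=\frac{\epsilon}{4q^2},\qquad j=\Big\lceil\frac1\kappa\ln\frac{2^{q+8}k}{\epsilon^2}\Big\rceil,\qquad B=\Big\lceil\frac{16N}\epsilon\Big\rceil,\qquad R=\Big\lceil\frac{16kq^j}\epsilon\Big\rceil .$$

**Cells of Equal Mass.** Orbit $O$ owns $c_O=\lfloor B\omega_O\rfloor$ cells. A sample $z\in O$ is placed in at most one of them, each with probability $1/(B\omega_O)$, and is otherwise discarded.

> **Algorithm 1: Collision Alignment**
>
> 1. **For** $r=1,\dots,R$:
>    - Empty all cells. Place fresh samples until one cell holds $j$ samples $z_1,\dots,z_j$. Let $O$ be the orbit that owns it.
>    - Consider each salient $T\subseteq O$ and each $T'\subseteq O$ with $|T'|=|T|$ and $z_1,\dots,z_j\in T'$. Record the constraint $gT=T'$ with probability $\big(\omega_O/(q\,d(T))\big)^j$.
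> 2. Find $g\in\Gamma$ that satisfies all recorded constraints, and **return** $g\pi_{\rm src}$.
> 3. If the samples run out or no such $g$ exists, **return** $\pi_{\rm src}$.

The recording probability is at most one, because $T$ contains a heaviest point of $O$.

### 3.3 Label Complexity Analysis

Two standard bounds serve as reference points.

**Proposition 1.** *An efficient learner that ignores the source expert is $\epsilon$-accurate once $n\ge4N/\epsilon^2$. With unlimited computation, a learner that returns $g\pi_{\rm src}$ for some $g\in\Gamma$ is $\epsilon$-accurate once $n\ge16(k+1)/\epsilon^2$.*

**Theorem 1** [Orbits of Size at Most Three]. *An efficient learner is $\epsilon$-accurate on $\mathcal C(N,k,3)$ once $n\ge576k/\epsilon^2$.*

**Theorem 2** [Upper Bound under Collision Alignment]. *Fix $q\ge2$ and a rational $\epsilon\in(0,1/2]$. Algorithm 1 is efficient, and it is $\epsilon$-accurate on $\mathcal C(N,k,q)$ with $n=\lceil64RjB^{1-1/j}/\epsilon\rceil$ demonstrations. If $k\ge1/\epsilon$, then*

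$$n\le k^{C_q/\epsilon}\,N^{1-\epsilon/(C_q\ln k)},$$

*where $C_q$ depends only on $q$.*

**Remark.** Both theorems are unconditional and hold for every discount factor. Estimating the distribution within an orbit with failure probability $1/k$ would take about $\epsilon^{-2}\log k$ samples from that orbit. Algorithm 1 uses only unanimous runs, which reduces this to $O(\epsilon^{-1}\log k)$. This is what makes the exponent optimal in $\epsilon$.

## 4 Lower Bounds

### 4.1 Setup

Given $\mathbf A\in\mathbb Z_p^{L\times m}$ with $m\ge2$, we construct an MDP $\mathcal M_{\mathbf A}$ whose automorphisms correspond to the possible secrets $x$. Its gates adapt the gadget of Cai, Fürer & Immerman (1992).

**Circuit.** There are $m$ input wires $x_1,\dots,x_m$. Each row $i$ has its own wires $v_{i,2},\dots,v_{i,m}$, computed by the gates

$$v_{i,2}=\mathbf A_{i1}x_1+\mathbf A_{i2}x_2,\qquad v_{i,l}=v_{i,l-1}+\mathbf A_{il}x_l\quad(l\ge3).$$

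Every gate has the form $v=\lambda'v'+\lambda''v''$ with three distinct wires. The output wire of row $i$ is $o_i=v_{i,m}$.

**States and Transitions.** The actions are $0,\dots,p-1$. There are three kinds of state.

- Each wire $v$ has states $(v,c)$ for $c\in\mathbb Z_p$. The only *successor* of $(v,c)$ is $(v,c+1)$.
- Each gate has one state for every $(c',c'')\in\mathbb Z_p^2$. Its *successors* are $(v',c')$, $(v'',c'')$ and $(v,\lambda'c'+\lambda''c'')$.
- Each row $i$ has a *decision state* $u_i$, from which action $a$ leads to $(o_i,a)$.

At a wire or gate state, action $a$ stays in place with probability $1-a/p$ and otherwise moves to a uniformly random successor.

The initial distribution gives mass $1/(2L)$ to each decision state. To distribute the other half, number the wires and gates together as $1,2,\dots$, and give each of their states mass proportional to that number.

**Expert.** The source expert plays $0$ at wire and gate states. At decision states it draws its action from a distribution $\chi$ on $\mathbb Z_p$, chosen in Appendix C. We write $\chi_y=\chi(\cdot-y)$.

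### 4.2 Hardness Results

**Theorem 3** [Lower Bounds for Efficient Learners]. *Fix rational $\epsilon\in(0,1/80]$ and $\gamma\in[1/2,1)$. Let $k=k(N)$ be an integer with $(\log_2N)^{2/\delta}\le k\le N^{1/10}$, where $\delta$ comes from the assumption in use. The following hold for every efficient learner and all sufficiently large $N$.*

*(a) Under the LPN assumption, $\epsilon$-accuracy on $\mathcal C(N,k,4)$ requires*

$$n>\frac1{640k}\,N^{1-240\epsilon/(\delta\ln k)}.\tag{3}$$

*(b) Under the LWE assumption, $\epsilon$-accuracy on $\mathcal C(N,k,k^4)$ requires $n>N/k^7$.*

*For stochastic experts, both bounds hold at discount $\gamma$ even if each demonstration is an entire trajectory. For deterministic experts, both hold at discount $1-1/N$ when demonstrations are single transitions.*

**Corollary 1** [Tight Exponent]. *In the setting of Theorem 3(a), fix $q\ge4$ and suppose that $\log k=o(\sqrt{\log N})$. Then*

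$$n=N^{1-\Theta(\epsilon/\log k)}$$

*demonstrations are necessary and sufficient for efficient $\epsilon$-accurate learning on $\mathcal C(N,k,q)$. The implied constants depend only on $q$ and $\delta$.*

The corollary follows from Theorems 2 and 3(a), because the factors $k^{C_q/\epsilon}$ and $640k$ are both $N^{o(1/\log k)}$. Taking $k$ to be a power of $\log N$ gives the exponent in the abstract.

**Remark.** One mechanism explains both sides. In the hard instances, $j$ visits to a decision state give a likelihood ratio of at most $e^{O(\epsilon j)}$. Algebraic methods become usable when this ratio is polynomial in $k$, which requires $j\approx\epsilon^{-1}\log k$. The first state to be visited $j$ times appears after about $N^{1-1/j}$ demonstrations.

Some complexity assumption is unavoidable. The estimator behind the second bound of Proposition 1 is computable in the polynomial hierarchy, so it would be efficient if $\mathsf P=\mathsf{NP}$.

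### 4.3 Consequence for AdaptDICE

The LPN bound extends to the regularized ratio that Chu et al. (2026) analyze. Let $d^{\rm U}$ be the occupancy measure of the uniform policy in both domains. Let $w_{\rm src}$ and $w^*_{\rm tar}$ be the population ratios defined by (1).

**Corollary 2** [Density Ratio Error]. *Fix $\alpha\ge0$. In the setting of Theorem 3(a), there is a subclass of $\mathcal C(N,k,4)$ with the following properties.*

1. *Some isomorphism transports $w_{\rm src}$ exactly to $w^*_{\rm tar}$.*
2. *For every $\epsilon'>0$, a learner with unlimited computation finds an isomorphism with expected density ratio error at most $\epsilon'$ from $\lceil16(k+1)/\epsilon'^2\rceil$ demonstrations.*
3. *Every efficient learner with expected density ratio error at most $\epsilon/(1+\alpha)$ on the subclass must satisfy (3).*

Thus, under the LPN assumption, no choice of mapping loss or weight $\beta$ gives a polynomial-time version of AdaptDICE a worst-case label bound polynomial in $k$ and $\log N$. This is consistent with the theorem of Chu et al., which counts gradient steps for a given pseudo-reward.

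## 5 Related Work

**Imitation across Isomorphic Domains.** Kim et al. (2020) align MDPs using proxy tasks, and Fickinger et al. (2022) recover the expert up to an isometry. Besides Chu et al. (2026), the closest setting is that of Zweig & Bruna (2020). They give an efficient algorithm from state-only demonstrations, under a spectral condition that excludes symmetries of the frequently visited part of the expert's chain. Their lower bound is statistical and concerns learners without target demonstrations. We treat symmetric dynamics with labeled demonstrations, for which we know of no earlier computational lower bound.

**Graph Isomorphism.** The contrast between color classes of size three and four is classical for combinatorial isomorphism tests (Immerman & Lander, 1990; Cai et al., 1992). Lemma 2 below is the corresponding structural fact for MDPs. Arvind et al. (2012) prove hardness of approximate isomorphism with color classes of size four. Closest in technique, O'Donnell et al. (2014) combine Cai–Fürer–Immerman gadgets with noisy linear equations to show that nearly isomorphic graphs are hard to align. Those results concern alignment of graphs that need not be exactly isomorphic. Here the isomorphisms are exact and known, the output is unrestricted, and the bounded resource is the number of samples.

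**Computational Sample Complexity.** Cryptographic gaps between statistical and efficient sample complexity go back to Decatur et al. (1999) and Servedio (2000). Our sample simulation follows the cloning idea of Brennan et al. (2018). Algorithm 1 uses the subgroup-chain argument familiar from lattice learning (Helmbold et al., 1992), the splitting of a distribution into equal masses (Goldreich, 2016), and multiple birthday collisions (Klamkin & Newman, 1967). Our contribution is the resulting algorithm for arbitrary groups with bounded orbits, together with the lower bounds that match it.

## 6 Conclusion

A few labels are enough in principle to resolve the ambiguity between isomorphic domains. Under the stated assumptions, whether they can be used efficiently depends on the orbit size. For polylogarithmic $k$ in the range of Theorem 3, the full saving is available up to size three. A factor $N^{\Theta(\epsilon/\log\log N)}$ is available at larger constant sizes, and at most a polylogarithmic factor is available in general.

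The hard instances are algebraic, and they do not predict performance on robotic benchmarks. We leave open the constant in the exponent and the case of deterministic experts with a fixed discount factor.

# Appendices

## A Supporting Lemmas

The first lemma is the standard minimum-distance estimate (Devroye & Lugosi, 2001).

**Lemma 1** (Selection). *Let $\mathcal F$ consist of at most $K$ nonnegative vectors on $Y\subseteq\mathcal Z$, all of mass $\omega$, and suppose it contains $f^*=d^{\rm E}|_Y$. From $n$ samples, in time polynomial in $K$ and the input length, one can select $\hat f\in\mathcal F$ with*

$$\mathbb E\|\hat f-f^*\|_1\le4\min\Big\{\sqrt{\ln(2K^2)/(2n)},\;K\sqrt{\omega/n}\Big\}.$$

*Proof.* Let $d_n$ be the empirical distribution. Let $E$ range over the at most $K^2$ sets $\{z\in Y:f(z)>f'(z)\}$ with $f,f'\in\mathcal F$. Choose $\hat f$ to minimize $\max_E|f(E)-d_n(E)|$. For $E_0=\{\hat f>f^*\}$,

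$$\|\hat f-f^*\|_1=2\big(\hat f(E_0)-f^*(E_0)\big)\le4\max_E|d_n(E)-f^*(E)|.$$

The first bound follows from Hoeffding's maximal inequality. For the second, bound the maximum by the square root of the sum of squares, and use $\operatorname{Var}d_n(E)\le\omega/n$. ∎

**Lemma 2** (Small Orbits). *Suppose every orbit of $\Gamma$ on $\mathcal Z$ has at most three elements. Then $V=\mathcal S\sqcup\mathcal Z$ splits into invariant sets $V_i$ such that $\Gamma=\prod_i\Gamma_i$, where $\Gamma_i$ moves only points of $V_i$ and $|\Gamma_i|\le6$. The decomposition is computable in polynomial time.*

*Proof.* Orbits on $\mathcal S$ are projections of orbits on $\mathcal Z$, so they also have at most three elements. Call two orbits *linked* if some bijection between them commutes with $\Gamma$. This is an equivalence relation. Let the sets $V_i$ be the unions of its classes.

We claim that $\Gamma$ is transitive on $X\times Y$ whenever the orbits $X,Y$ are not linked. If $|X|\ne|Y|$, the two sizes are coprime and both divide the size of every orbit on $X\times Y$, which proves the claim. If $|X|=|Y|$, the orbits on $X\times Y$ are regular bipartite graphs whose degrees sum to at most three. If there were more than one, one of them would be a perfect matching, and it would link $X$ and $Y$.

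For $g\in\Gamma$, let $g_i$ agree with $g$ on $V_i$ and fix all other points. Then $g_i$ preserves every orbit of $\Gamma$ on $V\times V$. This is immediate for pairs with both points inside $V_i$ or both outside, and it follows from the claim for the other pairs. Hence $g_i$ preserves $\mathcal S$, $\mu$, the relation between $s$ and $(s,a)$, and the function $((s,a),s')\mapsto P(s'\mid s,a)$. So $g_i\in\Gamma$, which gives the product decomposition.

An element of $\Gamma_i$ is determined by its action on one orbit in $V_i$, so $|\Gamma_i|\le6$. The orbits on $V$ and $V\times V$ can be found from the generators by graph search. Restricting the generators to $V_i$ generates $\Gamma_i$. ∎

**Lemma 3** (Collisions). *Throw balls independently and uniformly into $D$ cells until one cell holds $j$ balls. The expected number of balls thrown is at most $4jD^{1-1/j}$.*

*Proof.* Let $x=D^{-1/j}$. If $x>1/2$, then $jD\le2jDx$ balls always suffice.

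Otherwise, let balls arrive at each cell by an independent Poisson process of rate one. Divide a time window of length $2jx$ into $j$ equal intervals. A given cell receives a ball in every interval with probability $(1-e^{-2x})^j\ge x^j=1/D$. Hence some cell receives $j$ balls within the window with probability at least $1-1/e>1/2$.

Disjoint windows are independent, so the expected stopping time is at most $4jx$. The total arrival rate is $D$, and Wald's identity gives the result. ∎

**Lemma 4** (Automorphisms of the Hard Instance). *The MDP $\mathcal M_{\mathbf A}$ has at most $2Lmp^3$ state-action pairs, and its orbits have size at most $p^2$. Its automorphism group is $\{g_x:x\in\mathbb Z_p^m\}\cong\mathbb Z_p^m$, and each $g_x$ is efficiently computable. The expert $g_x\pi_{\rm src}$ plays $\chi_{(\mathbf Ax)_i}$ at $u_i$ and plays $0$ elsewhere.*

*Proof.* The number of states is $L+pm+L(m-1)(p+p^2)\le2Lmp^2$.

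Decision states are the only states without a self-loop, so an automorphism permutes them among themselves. It then preserves each wire and each gate, because their states have different initial masses. At wire and gate states the self-loop probability determines the action. The automorphism therefore preserves action names there, and it preserves the successor relation.

On a wire $v$ it commutes with $c\mapsto c+1$, so it is a translation by some $y_v$. The first two successors of a gate state $(c',c'')$ force its image to be $(c'+y_{v'},c''+y_{v''})$. The third successor then forces $y_v=\lambda'y_{v'}+\lambda''y_{v''}$.

All translations are thus determined by the vector $x$ of translations on the input wires, and $y_{o_i}=(\mathbf Ax)_i$. Since $u_i$ is the only decision state leading to $o_i$, it is fixed and its actions are translated by $(\mathbf Ax)_i$.

Conversely, these formulas define an automorphism for every $x$. The remaining statements follow directly from them. ∎

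## B Proofs of the Upper Bounds

**Proof of Proposition 1.** The empirical distribution has expected $\ell_1$ error at most $\sqrt{N/n}$. Its $\ell_1$ projection onto the occupancy measures of $\mathcal M$ is computed by a linear program and at most doubles the error. For the second claim, apply Lemma 1 to $\{gd:g\in\Gamma\}$. The expected error is at most $4\sqrt{(k+1)/n}$. ∎

**Proof of Theorem 1.** At most $k$ of the factors in Lemma 2 are nontrivial. For each of these, apply Lemma 1 on $\mathcal Z\cap V_i$ with $K=6$ and mass $\omega_i=d(\mathcal Z\cap V_i)$. Use the product of the selected group elements. By Cauchy–Schwarz, the expected error is at most

$$24\sum_i\sqrt{\omega_i/n}\le24\sqrt{k/n}.\qquad∎$$

**Proof of Theorem 2.** We first analyze the algorithm with an unlimited supply of samples.

*Step 1: one round.* The number of cells is $D=\sum_Oc_O$, and $B/2\le B-N\le D\le B$. Each sample enters any given cell with probability $1/B$. By symmetry, the round selects orbit $O$ with probability $c_O/D\ge c_O/B$.

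The stopping rule depends only on the sequence of cells. Given $O$, the samples $z_1,\dots,z_j$ are therefore independent with law $d^{\rm E}|_O/\omega_O$.

By Lemma 3, and since a sample is kept with probability at least $1/2$, a round uses at most $8jB^{1-1/j}$ samples in expectation. By Markov's inequality, the $R$ rounds exceed the budget $n$ with probability at most $\epsilon/8$.

*Step 2: false constraints.* Call a constraint *true* if $T'=g^*T$. Given $O$, the true constraint for a salient set $T\subseteq O$ is recorded with probability

$$\Big(\frac{d(T)}{\omega_O}\Big)^j\Big(\frac{\omega_O}{q\,d(T)}\Big)^j=q^{-j}.\tag{4}$$

If $T'\ne g^*T$, then $(g^*)^{-1}T'$ is obtained from $T$ by replacing at least one point with a point outside $T$. Hence

$$d^{\rm E}(T')\le d(T)-\Delta_T\le(1-\kappa)\,d(T).$$

This false constraint is recorded with probability at most $q^{-j}e^{-\kappa j}$.

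The size of $T'$ determines $T$, so a round considers at most $2^q$ constraints. The probability that any false constraint is ever recorded is at most

$$R\,2^qq^{-j}e^{-\kappa j}\le\frac{32k}{\epsilon}\,2^qe^{-\kappa j}\le\frac\epsilon8.$$

*Step 3: true constraints.* Let $\Gamma^{(r)}$ be the subgroup that stabilizes every set $T$ whose true constraint was recorded in the first $r$ rounds. Call an orbit *unresolved* after round $r$ if some element of $\Gamma^{(r)}$ moves one of its salient sets. Let $W_r$ be the sum of $c_O/B$ over the unresolved orbits. This sequence is nonincreasing.

By Step 1 and (4), given the past, round $r+1$ strictly shrinks the subgroup with probability at least $q^{-j}W_r$. Each such step at least halves its order, so there are at most $k$ of them. Therefore

$$R\,\mathbb EW_R\le\sum_{r=0}^{R-1}\mathbb EW_r\le kq^j,$$

and $\mathbb EW_R\le\epsilon/16$. The total mass of the unresolved orbits is at most $W_R+N/B$, which has expectation at most $\epsilon/8$.

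*Step 4: total error.* Suppose that no false constraint is recorded. Then $g^*$ is a solution, and every solution $g$ satisfies $(g^*)^{-1}g\in\Gamma^{(R)}$. On a resolved orbit, $gT=g^*T$ for every salient $T$. By (2), the remaining level sets contribute at most $q^2\kappa\omega_O$ to $\|gd-g^*d\|_1$. The resolved orbits thus contribute at most $\epsilon/4$ in total.

An unresolved orbit contributes at most $2\omega_O$, for a total of at most $\epsilon/4$ in expectation. The error never exceeds $2$, so each of the two failure events adds at most $\epsilon/4$. The expected error is at most $\epsilon$.

*Step 5: running time.* We use the following consequence of stabilizer chains (Furst et al., 1980). Given generators of a permutation group and a list of pairs of points $(x_i,y_i)$, one can find in polynomial time a group element sending each $x_i$ to $y_i$, or report that none exists.

Apply this to the action of $\Gamma$ on the at most $2^qN$ subsets of its orbits. If $k\ge1/\epsilon\ge2$, then $j=O_q(\epsilon^{-1}\ln k)$ and $R\le k^{O_q(1/\epsilon)}$, which gives the stated bound on $n$. If $k<1/\epsilon$, then $j$ and $R$ are bounded by constants. In both cases the running time is polynomial. ∎

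## C Proofs of the Lower Bounds

We choose the dimension $m$ and set $L=\lfloor N/(2mp^3)\rfloor$.

- For LPN, let $m=k$. By Lemma 4, the instances lie in $\mathcal C(N,k,4)$.
- For LWE, let $m=\lfloor k/(3\log_2k)\rfloor$. Then $p\le2m^2\le k^2$ and $p^m\le2^k$, so the instances lie in $\mathcal C(N,k,k^4)$.

In both cases $\log_2N\le k^{\delta/2}=o(m^\delta)$. Any computation of size $N^{O(1)}$ therefore has size at most $2^{m^\delta}$ for large $N$.

We describe the reduction with real numbers. Keeping $m$ bits of precision, including in the entries of $\chi$, changes each probability below by at most $N^{O(1)}2^{-m}=o(1)$.

We need two properties of $\chi$.

- **Separation.** We have $\mathrm{TV}(\chi_y,\chi_{y'})\ge40\epsilon$ whenever $\|(y-y')/p\|_{\mathbb T}\ge1/8$.
- **Cloning of order $j$.** A randomized procedure of size $N^{O(1)}$ turns $y/p+e$ into $j$ independent samples from $\chi_y$, for every $y\in\mathbb Z_p$. The law of the output is taken over both the noise $e$ and the procedure's coins.

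**Lemma 5** (Reduction). *Suppose $\chi$ has both properties and $n\le L^{1-1/(j+1)}/20$. If an efficient learner is $\epsilon$-accurate on all instances $(\mathcal M_{\mathbf A},\pi_{\rm src},g_x)$ from $n$ trajectories or $n$ transitions, then a distinguisher of size $N^{O(1)}$ has advantage at least $0.3-o(1)$.*

*Proof.* Let $y=\mathbf Ax$. The expert stays forever in any wire or gate state that it reaches. Hence

$$d^{\rm E}\big((o_i,c),0\big)=\mu(o_i,c)+\frac{\gamma}{2L}\,\chi_{y_i}(c).\tag{5}$$

On input $(\mathbf A,t)$, the distinguisher proceeds as follows.

1. Construct $\mathcal M_{\mathbf A}$, $\pi_{\rm src}$ and generators of $\Gamma$. Draw $n$ initial states from $\mu$. Reject if some $u_i$ is drawn more than $j$ times.
2. For each $u_i$ that was drawn, clone $t_i$. Use one copy as the first action of each trajectory that starts at $u_i$. All other actions are $0$.
3. Run the learner to obtain $\hat d$. If it expects transitions, give it the first step of each trajectory with probability $1-\gamma$ and the second step otherwise.
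4. For each $i$, let $\hat y_i$ be the value of $y_i$ for which the vector (5) is closest in $\ell_1$ to the corresponding entries of $\hat d$.
5. Draw a uniform row $I$. Accept if $\|\hat y_I/p-t_I\|_{\mathbb T}<1/4$.

*Planted case.* Step 1 rejects with probability at most $L(n/L)^{j+1}\le1/20$. The noise terms of different rows are independent. So, given $\mathbf A$, $x$ and initial states that pass Step 1, the simulated demonstrations have exactly the expert's law.

The triangle inequality and (5) give

$$\frac\gamma L\sum_i\mathrm{TV}(\chi_{\hat y_i},\chi_{y_i})\le2\|\hat d-d^{\rm E}\|_1.$$

On real demonstrations, $\gamma\ge1/2$ therefore implies $\mathbb E\,\mathrm{TV}(\chi_{\hat y_I},\chi_{y_I})\le4\epsilon$. By separation and Markov's inequality,

$$\Pr\big[\|(\hat y_I-y_I)/p\|_{\mathbb T}\ge1/8\big]\le1/10.\tag{6}$$

For both noise distributions, $\|e_I\|_{\mathbb T}\ge1/8$ has probability $o(1)$. A union bound shows that the distinguisher accepts with probability at least $0.85-o(1)$.

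*Null case.* The state $u_I$ was drawn with probability at most $n/L\le1/20$. If it was not drawn, then $t_I$ is uniform and independent of $\hat y_I$, and the final test passes with probability $1/2$. The distinguisher accepts with probability at most $0.55$. ∎

**Proof of Theorem 3.** We exhibit $\chi$ in each case. A learner that violated the claimed bound for infinitely many $N$ would then, by Lemma 5, contradict the assumption for infinitely many $m$.

*(a)* Let $b=40\epsilon\le1/2$ and $\chi=\big(\frac{1+b}2,\frac{1-b}2\big)$. Separation holds because $\mathrm{TV}(\chi_0,\chi_1)=b$. Set

$$j=\left\lfloor\frac{\ln((1-\eta)/\eta)}{\ln((1+b)/(1-b))}\right\rfloor,\qquad Q_y=\chi_y^{\otimes j}.$$

On input $c/2$ with $c\in\{0,1\}$, the cloning procedure samples from

$$K_c=\frac{(1-\eta)Q_c-\eta\,Q_{1-c}}{1-2\eta}.$$

This vector has total mass one. It is nonnegative because

$$\frac{Q_{1-c}}{Q_c}\le\Big(\frac{1+b}{1-b}\Big)^j\le\frac{1-\eta}\eta.$$

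The input bit equals $y$ with probability $1-\eta$, so the output has law $(1-\eta)K_y+\eta K_{1-y}=Q_y$. The table of $K_c$ has $2^j=k^{O(1/\epsilon)}$ entries, so the procedure has polynomial size.

For large $k$ we have $\ln\frac{1-\eta}\eta\ge\frac\delta2\ln k$. Also $\ln\frac{1+b}{1-b}\le3b$. Hence $1/(j+1)\le240\epsilon/(\delta\ln k)$. Lemma 5 and $L\ge N/(32k)$ now give (3).

*(b)* Let $\chi$ be the law, modulo $p$, of the integer nearest to $p\zeta$, where $\zeta\sim\mathcal N(0,1/m)$. A sample $c\sim\chi_y$ satisfies $\|(c-y)/p\|_{\mathbb T}<1/16$ with probability $1-o(1)$. This gives separation for large $m$.

To clone $t=y/p+e$ with $j=m$, draw independent $\zeta_1,\dots,\zeta_m\sim\mathcal N(0,1/m)$ and let $\bar\zeta$ be their average. The average has law $\mathcal N(0,m^{-2})$, as does $e$, and it is independent of the differences $\zeta_l-\bar\zeta$. The variables $e+\zeta_l-\bar\zeta$ are therefore independent with law $\mathcal N(0,1/m)$. Rounding $p(t+\zeta_l-\bar\zeta)$ modulo $p$ produces $m$ independent samples from $\chi_y$.

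For large $N$ we have $L^{1/(m+1)}\le2$, $L\ge N/(32m^7)$ and $m\le k/3$. Lemma 5 gives

$$n>\frac L{40}\ge\frac N{1280\,m^7}\ge\frac N{k^7}.$$

*Deterministic experts.* Modify the instance so that action $a$ at $u_i$ leads to $(o_i,c)$ with $c\sim\chi_a$. Let the source expert always play $0$, and set $\gamma=1-1/N$.

A nonuniform distribution on $\mathbb Z_p$ has $p$ distinct translates, so the automorphisms are still those of Lemma 4. The target expert plays $y_i$ at $u_i$, and (5) is unchanged.

To simulate a transition, draw $s_0\sim\mu$. If $s_0=u_i$, use a cloned sample $c$ and let $s=(o_i,c)$. Otherwise let $s=s_0$. Output $(s,0,s)$.

This differs from the true sampling procedure only when the true transition starts at a decision state, which has probability $(1-\gamma)/2$. The total discrepancy is at most $n/N=o(1)$, so the proof of Lemma 5 still applies. ∎

**Proof of Corollary 2.** Use the stochastic-expert instances of part (a) in which $\mathbf A$ has no zero row. A random matrix has this property with probability $1-o(1)$.

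The measure $d^{\rm U}$ has full support, is efficiently computable, and is $\Gamma$-invariant. Objective (1) is strictly convex on the set where it is finite, so its minimizer is unique. Hence $g^*$ transports the source minimizer $d^*_{\rm src}$ to the target minimizer $d^*$. This proves the first claim.

Finiteness of (1) forces action $0$ at every wire and gate state. Suppose a policy plays $y_i$ at $u_i$ with probability $(1+b_i)/2$. The two pairs at $u_i$ then have masses $\frac{1-\gamma}{4L}(1\pm b_i)$. The two states of $o_i$ have masses

$$\mu(o_i,0)+\frac\gamma{4L}(1\pm b_i),$$

which are proportional to $1\pm\rho_ib_i$ for some $\rho_i\in(0,1)$.

Row $i$ is nonzero, so an automorphism swaps the two pairs at $u_i$ and the two states of $o_i$. The terms involving $\ln d^{\rm U}$ therefore do not depend on $b_i$. The derivative of (1) with respect to $b_i$ is

$$\frac{(1+\alpha)F_i(b_i)-F_i(b)}{2L},\qquad F_i(u)=(1-\gamma)\operatorname{artanh}u+\gamma\operatorname{artanh}(\rho_iu).$$

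The function $F_i$ is increasing, is convex on $[0,1)$, and vanishes at zero. At the minimizer, it follows that

$$\frac b{1+\alpha}\le b_i\le b.$$

The upper bound gives $\|gd^*_{\rm src}-g^*d^*_{\rm src}\|_1\le\|gd-g^*d\|_1$ for every $g\in\Gamma$. The second claim now follows from Proposition 1.

For the third claim, set $\hat d=\hat w\,d^{\rm U}$ and let $\hat y_i$ maximize $\hat d((o_i,c),0)$ over $c$. Each row with $\hat y_i\ne y_i$ contributes at least

$$\frac{\gamma b_i}{2L}\ge\frac{10\epsilon}{(1+\alpha)L}$$

to $\|\hat d-d^*\|_1$. An expected error of at most $\epsilon/(1+\alpha)$ therefore implies (6). The rest of Lemma 5 and the calculation in part (a) give (3). ∎
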